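\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\bigl\{#1\bigr\}}
\newcommand{\sprod}[1]{\langle#1\rangle}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tI}{\mathtt{I}}
\newcommand{\tK}{\mathtt{K}}
\newcommand{\tF}{\mathtt{F}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Uniform decoupling of L\'evy-driven networks]{A sharp uniform decoupling bound for\\ spectrally positive L\'evy-driven queueing networks}
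\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a stable open fluid network with arbitrary routing, fed by non-negative linear combinations of independent spectrally positive L\'evy processes with finite means. The nodes are split into blocks, and the excess output rates in each block are at most $\eps$ times those in the preceding block. We prove that the Laplace--Stieltjes transform of the stationary workload lies within $C\eps$ of the product of the transforms of explicit reduced networks, one for each block. The bound is uniform on a cone with non-empty interior, which is the whole orthant if the blocks are single nodes. The constant $C$ depends only on the routing matrix and the input weights, and not on the L\'evy processes or the rates. The order $\eps$ is sharp. If the Laplace exponents have scaling limits, the bound yields a limit theorem. This extends the multi-scale light- and heavy-traffic limits of D\k{e}bicki, Kriukov and Mandjes from trees with one input to networks with merges, loops and several inputs.
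\end{abstract}

\maketitle

\section{Introduction}

Let a fluid queue be fed by a centered L\'evy process $L(\cdot)$ without negative jumps, and drained at rate $r>0$. By the generalized Pollaczek--Khinchine formula \cite[Thm.~3.2]{DeM}, its stationary workload $Q$ has the Laplace--Stieltjes transform (LST)
\[
\E{e^{-sQ}}=\frac{r}{r+\chi(s)},\qquad \chi(s):=\frac1s\log\E{e^{-sL(1)}}.
\]
For networks, such formulas are the exception. The joint LST is known for tandems and for a class of trees \cite{DDR}, but no general expression is available once streams merge or form loops. Already for two nodes with independent subordinator inputs, the stationary law is of product form only in trivial cases \cite{Kella}.

The picture becomes simpler when the output rates have different orders of magnitude. D\k{e}bicki, Kriukov and Mandjes \cite[Thms.~3.1 and 3.2]{DKM} group the nodes into blocks with rates of the same order, and show that the rescaled stationary workloads of the blocks become independent in the limit. Their network is a tree with a single input at the root and suitably ordered rates. All rates tend to infinity (light traffic) or all tend to zero (heavy traffic), and the Laplace exponent is asymptotic to a power. Their proof expands the explicit LST, and does not give an error bound.

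\medskip
\noindent{\it Scope \& contribution ---}
We show that this decoupling follows from a non-asymptotic inequality that needs none of these conditions. Take any stable open network whose inputs are non-negative combinations of independent spectrally positive L\'evy processes with finite means. Split its nodes into blocks $\tI_1,\ldots,\tI_m$, and let $\eps$ be the largest ratio of an excess output rate in one block to an excess output rate in the preceding block. Theorem~\ref{main} states that
\[
\sup_{\vk\omega\in\Omega}\Bigl|\E{e^{-\sprod{\vk\omega,\vk Q}}}-\prod_{k=1}^m\E{e^{-\sprod{\vk\omega_{\tI_k},\hat{\vk Q}_k}}}\Bigr|\le C\eps .
\]
Here $\hat{\vk Q}_k$ is the stationary workload of an explicit network on $\tI_k$, and $\Omega$ is a cone with non-empty interior. The result goes beyond \cite{DKM} in three ways.
\begin{itemize}
\item[$\circ$] Merges, loops and several inputs are allowed, and the rates within a block are arbitrary.
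\item[$\circ$] The constant $C$ does not depend on the laws of the inputs or on the rates. No regular variation, finite variance or traffic regime is required.
\item[$\circ$] There is an error bound, and its order is optimal.
\end{itemize}
If the blocks are single nodes, then $\Omega=\R_+^n$ and the factors are Pollaczek--Khinchine transforms. Under a scaling assumption on the Laplace exponents we deduce a limit theorem, which contains the convergence and factorization statements of \cite{DKM}. Two examples show that the bound can fail outside $\Omega$, and that it can fail if negative jumps are allowed.

Apart from \cite{DKM}, the closest earlier results are the following. Koops, Boxma and Mandjes \cite{KBM} found asymptotic independence in a two-node L\'evy tandem. Multi-scale product-form limits in stationarity are due to Dai, Glynn and Xu \cite{DGX} for generalized Jackson networks, and to Guang, Chen, Dai and Glynn \cite{GCDG} for reflected Brownian motion. Blockwise process-level limits are given in \cite{CDG} for these two models, and in \cite{KDM} for trees with Gaussian input. The single-scale Brownian limit of stationary L\'evy fluid networks is treated in \cite{HM}. All these results are limit theorems, and those that allow general routing concern inputs with finite variance. Our model does not include generalized Jackson networks or negatively correlated Brownian inputs. The reduced networks that we use are those of bottleneck analysis \cite{CM,DNR}, and they also appear in \cite{CDG,DGX,GCDG}.

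Since there is no formula to expand, our proof compares networks with each other. The Kella--Whitt martingale \cite{KW92} bounds the effect of removing input in terms of the mean rate removed. Association of independent random variables \cite{EPW}, applied after an Esscher change of measure, turns this into a bound on the dependence between blocks. A coupling built from Tanaka's time reversal of ladder excursions \cite{Tanaka} shows that faster nodes can be bypassed. These tools are classical. What we add is a way of combining them in which the Laplace exponents cancel.

\medskip
\noindent{\it Outline ---}
Section~\ref{sec:model} describes the model and the reduced networks. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}, which also contains the lower bound and the counterexamples. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:prooflimit}. The proofs of the lemmas are collected in Appendix~\ref{app}.

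\section{Model, assumptions and notation}\label{sec:model}

\subsection{Model and assumptions}
Write $\sprod n:=\{1,\ldots,n\}$ and $x(s,t]:=x(t)-x(s)$. Vectors are bold, inequalities between them are componentwise, and all paths are c\`adl\`ag.

There are $n$ nodes and $d$ \emph{sources} $\vk L=(L_1,\ldots,L_d)^\top$, with time running over $\R$. The external input to the nodes is $B\vk L(\cdot)$, and a fraction $p_{ij}$ of the output of node $i$ goes to node $j$. We assume the following.
\begin{itemize}
\item[\textbf{P}:] $L_1,\ldots,L_d$ are independent centered L\'evy processes without negative jumps.
\item[\textbf{N}:] $P=\{p_{ij}\}\in\R_+^{n\times n}$ has spectral radius less than one, $B=\{b_{ja}\}\in\R_+^{n\times d}$, and $\vk r\in(0,\infty)^n$.
\end{itemize}
Put $R:=I-P^\top$ and $G:=R^{-1}=\sum_{l\ge0}(P^\top)^l\ge I$. The net input of the network $(P,B,\vk r)$ is
\[
\vk X(t):=B\vk L(t)-R\vk r t .
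\]
Centering is no restriction. For an input with mean rate $\vk m$ and output rates $\vk\mu$, take the excess output rates $\vk r=\vk\mu-G\vk m$; their positivity is the usual stability condition. The model of \cite{DKM} has $d=1$, $B=(1,0,\ldots,0)^\top$, and a matrix $P$ that describes a tree.

For $a\in\sprod d$ let $\varphi_a(s):=\log\E{e^{-sL_a(0,1]}}$. In terms of the Gaussian coefficient $\sigma_a^2$ and the L\'evy measure $\Pi_a$,
\[
\chi_a(s):=\frac{\varphi_a(s)}{s}=\frac{\sigma_a^2s}{2}+\int_0^\infty(1-e^{-sy})\,\Pi_a(y,\infty)\,\td y .
\]
So $\chi_a$ is continuous, non-decreasing and concave, with $\chi_a(0)=0$. Consequently
\begin{equation}\label{concave}
\chi_a(s+s')\le\chi_a(s)+\chi_a(s'),\qquad \chi_a(\zeta s)\le\zeta\chi_a(s)\ \ (\zeta\ge1),\qquad \varphi_a'(s)\le2\chi_a(s).
\end{equation}
For $\gamma>0$ let $M_a^\gamma:=\sup_{t\le0}(L_a(t,0]-\gamma|t|)$. The Pollaczek--Khinchine formula gives
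\begin{equation}\label{PK}
\E{e^{-sM^\gamma_a}}=\frac{\gamma}{\gamma+\chi_a(s)}\ge1-\frac{\chi_a(s)}\gamma .
\end{equation}

The workload is defined by the Skorokhod problem. For a path $\vk x$ on $[t_0,\infty)$ with $\vk x(t_0)\ge\vk0$ there is a unique pair $(\vk q,\vk y)$ such that $\vk q=\vk x+R\vk y\ge\vk 0$, the regulator $\vk y$ is non-decreasing with $\vk y(t_0)=\vk0$, and $\int q_j\,\td y_j=0$ for all $j$. We use three known facts.
\begin{itemize}
\item[(F1)] On compact intervals, $\vk x\mapsto(\vk q,\vk y)$ is Lipschitz in the uniform norm and continuous in the $J_1$ topology. If $\vk x$ has no negative jumps, then $\vk y$ is continuous.
\item[(F2)] If $\vk y'$ is non-negative and non-decreasing and $\vk x+R\vk y'\ge\vk0$, then $\vk y\le\vk y'$.
\item[(F3)] If $\vk x'-\vk x$ is non-negative and non-decreasing, and $(\vk q',\vk y')$ is the solution for $\vk x'$, then $\vk q\le\vk q'$ and $\vk y-\vk y'$ is non-decreasing.
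\end{itemize}
See \cite{HR} and \cite[Ch.~14]{Whitt} for (F1) and (F2), and \cite[Thm.~6]{KW96} or \cite[Thm.~4.1]{Ram} for (F3). These facts are often stated for substochastic $P$ with zero diagonal. Our setting reduces to that one by rescaling the coordinates of $\vk q$ and $\vk y$.

For a path $\vk\ell$ of the sources, let $(\vk Q^T[\vk\ell],\vk Y^T[\vk\ell])$ be the solution on $[-T,\infty)$ for $\vk x(t)=B\vk\ell(-T,t]-R\vk r(t+T)$. This is the network started empty at time $-T$. We omit $[\vk\ell]$ when $\vk\ell=\vk L$, and a workload without time argument is taken at time $0$. The next lemma is essentially known (cf.\ \cite{KR,KW96}); a short proof is given in Appendix~\ref{A1}.

\begin{lem}\label{basic}
Grant Assumptions $\mathbf P$ and $\mathbf N$.
\begin{itemize}
\item[(i)] If $\vk\ell(t,0]\le\vk\ell'(t,0]+\vk\Delta$ for all $t\in[-T,0]$, then $G\vk Q^T[\vk\ell]\le G\vk Q^T[\vk\ell']+GB\vk\Delta$.
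\item[(ii)] As $T\to\infty$, $\vk Q^T(\cdot)$ increases to a finite stationary process $\vk Q(\cdot)$. It solves the Skorokhod problem for $\vk X$, with a regulator $\vk Y$ satisfying $\E{\vk Y(0,1]}=\vk r$. If $\gamma>0$ and $\gamma GB\vk1\le\vk r$, then $\vk Q\le G\vk Q\le GB\vk M^\gamma$.
\item[(iii)] The difference of two workload processes with different initial states tends to zero almost surely.
\end{itemize}
\end{lem}

Thus $\vk Q=\vk Q(0)$ is the stationary workload of the network.

\subsection{Notation}\label{sec:notation}
Let $\tI_1,\ldots,\tI_m$ be a partition of $\sprod n$ into $m\ge2$ non-empty \emph{blocks}. Define
\[
\tK_k:=\tI_1\cup\cdots\cup\tI_k,\qquad \rho_k:=\min_{j\in\tI_k}r_j,\qquad \eps:=\max_{k<m}\ \max_{j\in\tI_{k+1}}\frac{r_j}{\rho_k}.
\]
We call blocks with a smaller index \emph{faster}. Sets used as subscripts select entries of vectors, rows of $B$, and rows and columns of $P$.

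Fix $k$ and write $\tI=\tI_k$ and $\tF=\tK_{k-1}$, with $\tK_0=\varnothing$. Define
\begin{equation}\label{reduced}
A_k:=\bigl((I-P_{\tF\tF})^{-1}P_{\tF\tI}\bigr)^\top,\qquad
\hat P_k:=P_{\tI\tI}+P_{\tI\tF}A_k^\top,\qquad
\hat B_k:=B_{\tI}+A_kB_{\tF}.
\end{equation}
The $k$-th \emph{reduced network} is $(\hat P_k,\hat B_k,\vk r_{\tI_k})$, and $\hat{\vk Q}_k$ denotes its stationary workload. In this network, fluid passes through the faster nodes without delay and the slower nodes are deleted.

Splitting paths in $\tK_k$ at their visits to $\tI$ gives $\sum_{l\ge0}\hat P_k^l=((I-P_{\tK_k\tK_k})^{-1})_{\tI\tI}$. Hence the reduced network satisfies \textbf{N}. Put $\hat R_k:=I-\hat P_k^\top$, $\hat G_k:=\hat R_k^{-1}$, $R^{(k)}:=I-P_{\tK_k\tK_k}^\top$ and $G^{(k)}:=(R^{(k)})^{-1}$. With coordinates ordered as $(\tF,\tI)$, block multiplication gives
\begin{equation}\label{schur}
(A_k\ \ I)\,R^{(k)}=(0\ \ \hat R_k),\qquad\text{so that}\qquad G^{(k)}_{\tI\tK_k}=\hat G_k\,(A_k\ \ I).
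\end{equation}
Finally, define the cone
\[
\Omega:=\bigl\{\vk\omega\in\R_+^n\colon\ \vk\omega_{\tI_k}\ge\hat P_k\vk\omega_{\tI_k}\text{ for all }k\in\sprod m\bigr\}.
\]
Its elements are exactly the vectors with $\vk\omega_{\tI_k}=\hat G_k^\top\vk\eta_{\tI_k}$, $k\in\sprod m$, for some $\vk\eta\in\R_+^n$. In particular $\Omega$ has non-empty interior.

\section{Main result}\label{sec:main}

\begin{theo}\label{main}
Grant Assumptions $\mathbf P$ and $\mathbf N$. There is a constant $C<\infty$, depending only on $P$ and $B$, such that for all sources $\vk L$, all rates $\vk r$ and all partitions $\tI_1,\ldots,\tI_m$,
\begin{equation}\label{mainbound}
\sup_{\vk\omega\in\Omega}\Bigl|\E{e^{-\sprod{\vk\omega,\vk Q}}}-\prod_{k=1}^m\E{e^{-\sprod{\vk\omega_{\tI_k},\hat{\vk Q}_k}}}\Bigr|\le C\eps .
\end{equation}
\end{theo}

If $\tI_k=\{k\}$ for all $k$, then $\hat P_k$ is a number $\hat p_k<1$, $\hat B_k$ is a row $(\hat b_{ka})_a$, and $\Omega=\R_+^n$. Each reduced network is then a single queue with output rate $(1-\hat p_k)r_k$, which gives an explicit formula.

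\begin{korr}\label{cor}
Grant Assumptions $\mathbf P$ and $\mathbf N$, and let $n\ge2$. With $C$ as in Theorem~\ref{main},
\[
\sup_{\vk\omega\in\R_+^n}\biggl|\E{e^{-\sprod{\vk\omega,\vk Q}}}-\prod_{k=1}^n\frac{(1-\hat p_k)r_k}{(1-\hat p_k)r_k+\sum_{a}\hat b_{ka}\,\chi_a(\hat b_{ka}\omega_k)}\biggr|\le C\max_{k<n}\frac{r_{k+1}}{r_k}.
\]
\end{korr}

To obtain a limit theorem, let $\vk r=\vk r(u)$ depend on a parameter $u\to\infty$, and write $\vk Q_u$ for the stationary workload. Let $\tA_k$ be the set of sources whose column in $\hat B_k$ is non-zero. We use two further assumptions.
\begin{itemize}
\item[\textbf{R}:] There are $\lambda_k(u)>0$ with $\lambda_{k+1}(u)/\lambda_k(u)\to0$ and $r_j(u)/\lambda_k(u)\to\mathfrak r_j\in(0,\infty)$ for $j\in\tI_k$.
\item[\textbf{S}:] There are $s_k(u)>0$ such that $\chi_a(zs_k(u))/\lambda_k(u)\to\chi_{k,a}(z)$ for all $a\in\tA_k$ and $z\ge0$. Here $z\chi_{k,a}(z)$ is the Laplace exponent of a centered L\'evy process $L_{k,a}$ without negative jumps, which may be zero.
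\end{itemize}

\begin{theo}\label{limit}
Grant Assumptions $\mathbf P$, $\mathbf N$, $\mathbf R$ and $\mathbf S$. Then, as $u\to\infty$,
\[
\bigl(s_1(u)\vk Q_{u,\tI_1},\ldots,s_m(u)\vk Q_{u,\tI_m}\bigr)\ \xrightarrow{\ \mathrm d\ }\ \bigl(\vk Q_1^\infty,\ldots,\vk Q_m^\infty\bigr).
\]
The vectors $\vk Q_k^\infty$ are independent, and $\vk Q_k^\infty$ is the stationary workload of the network $(\hat P_k,\hat B_k,\vk{\mathfrak r}_{\tI_k})$ with independent sources $L_{k,a}$, $a\in\tA_k$.
\end{theo}

\begin{remark}
In \cite{DKM} there is one source, with $\varphi(s)\sim\mathfrak Cs^\alpha$ as $s\to\infty$ (light traffic) or as $s\downarrow0$ (heavy traffic), where $\alpha>1$. The properties of $\chi$ force $\mathfrak C>0$ and $\alpha\le2$. So \textbf{S} holds with $s_k=\lambda_k^{1/(\alpha-1)}$ and $\alpha$-stable limits, and Theorem~\ref{limit} gives the convergence and factorization in both main theorems of \cite{DKM}. For their trees, the authors of \cite{DKM} also compute the factors. For a general block with several nodes we identify the factor as the LST of a reduced network, but have no closed form for it.\hfill$\Diamond$
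\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Examples of the input process}
We describe two classes of inputs that are not covered by \cite{DKM}.

\medskip
{\it Regularly varying exponents and mixed regimes ---}
Assumption \textbf{S} can be checked block by block. Suppose that $\lambda_k(u)\to0$. Suppose also that for some $a^\star\in\tA_k$ the function $\chi_{a^\star}$ is regularly varying at $0$ with index $\alpha_k-1\in(0,1]$, and that $\chi_a(s)/\chi_{a^\star}(s)\to c_a<\infty$ as $s\downarrow0$ for all $a\in\tA_k$. Define $s_k(u)$ by $\chi_{a^\star}(s_k(u))=\lambda_k(u)$. Then $\chi_{k,a}(z)=c_az^{\alpha_k-1}$.

The same holds if $\lambda_k(u)\to\infty$, with both conditions imposed at infinity. If $\lambda_k\equiv1$, take $s_k\equiv1$ and $\chi_{k,a}=\chi_a$. Hence one network may contain blocks in light, moderate and heavy traffic, and the stable index may change from block to block.

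\medskip
{\it Slowly varying exponents ---}
Let there be one source, with $\Pi(y,\infty)\sim1/(y\log^2y)$ as $y\to\infty$. Then $\chi(s)\sim1/\log(1/s)$ as $s\downarrow0$. Let $r_1\to0$ and $r_{k+1}/r_k\to0$, and assume that $w_k:=\hat b_{k1}/(1-\hat p_k)>0$ for all $k$. Since Corollary~\ref{cor} is uniform in $\vk\omega$, we may insert $\omega_k=e^{-x_k/r_k}$ with $x_k>0$. The $k$-th factor then tends to $x_k/(x_k+w_k)$.

As $r\downarrow0$, the function $y\mapsto\exp(-e^{(y-x)/r})$ tends to the indicator of $\{y<x\}$, uniformly outside any neighborhood of $x$. Since the limiting product is continuous in $\vk x$, we obtain
\[
\mathbb P\{r_k\log Q_k\le x_k\text{ for all }k\in\sprod n\}\to\prod_{k=1}^n\frac{x_k}{x_k+w_k}.
\]
So the queues decouple, although no linear rescaling of them has a non-degenerate limit.

\subsection{Examples of the network structure}
The first example is an application. The other three show where Theorem~\ref{main} cannot be improved.

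\medskip
{\it A loop ---}
Let $n=d=2$, $B=I$, $p_{11}=p_{22}=0$ and $p_{12}p_{21}<1$. Then $\hat p_1=0$, $\hat B_1=(1,0)$, $\hat p_2=p_{12}p_{21}$ and $\hat B_2=(p_{12},1)$. Uniformly in $\vk\omega\in\R_+^2$ and in both sources,
\[
\E{e^{-\sprod{\vk\omega,\vk Q}}}=\frac{r_1}{r_1+\chi_1(\omega_1)}\cdot\frac{(1-p_{12}p_{21})r_2}{(1-p_{12}p_{21})r_2+p_{12}\chi_1(p_{12}\omega_2)+\chi_2(\omega_2)}+O\Bigl(\frac{r_2}{r_1}\Bigr).
\]

\medskip
{\it Tandem: the order $\eps$ is sharp ---}
Take two nodes in series, one source feeding node~1, and $\eps=r_2/r_1<1$. The total workload is that of a single queue with rate $r_2$ \cite{DDR}. At $\vk\omega=(s,s)$ the difference in \eqref{mainbound} therefore equals
\[
\frac{r_2}{r_2+\chi(s)}\cdot\frac{\chi(s)}{r_1+\chi(s)}.
\]
If $\chi(s)=\sqrt{r_1r_2}$, this is $\eps/(1+\sqrt\eps)^2\ge\eps/4$. Such an $s$ exists for every non-zero source once $r_1r_2$ is small enough, and for all rates if the source has unbounded variation.

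\medskip
{\it The cone cannot be replaced by $\R_+^n$ ---}
Take three nodes with $p_{12}=p_{32}=1$ and no other routing. Let independent Brownian motions feed nodes 1 and 3, and put $\vk r=(1,1,\eps)^\top$, $\tI_1=\{1,2\}$ and $\tI_2=\{3\}$. Then $\td Q_2=\eps\,\td t+\td Y_2-\td Y_1-\td Y_3$. Almost surely nodes 1 and 3 are non-empty on an interval around time $0$, so $Q_2>0$. In the first reduced network node 2 is always empty. At $\vk\omega=(0,s,0)\notin\Omega$ the absolute difference in \eqref{mainbound} thus tends to $1$ as $s\to\infty$, for every $\eps$.

\medskip
{\it Negative jumps cannot be allowed ---}
Take two nodes with $p_{21}=1$ and no other routing, $B=I$ and $\vk r=(1,\eps)^\top$. Let $L_2$ be a Brownian motion, and $L_1(t)=t-N(t)$ with $N$ a unit Poisson process. The construction of $\vk Q$ in Lemma~\ref{basic} still applies, and $\td Q_1=\eps\,\td t-\td N+\td Y_1-\td Y_2$. As above, $Q_1>0$ almost surely, whereas $\hat Q_1=0$. So the left side of \eqref{mainbound} equals $1$ for every $\eps$.

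\section{Proof of Theorem \ref{main}}\label{sec:proof}

Throughout, $C$ denotes finite positive constants that depend only on $P$, $B$ and the partition. As there are finitely many partitions, the last dependence is harmless. The left side of \eqref{mainbound} is at most $1$, so we may assume $\eps\le\eps_0$ for a small constant $\eps_0\le1$ of the same kind. Then $r_j\ge\rho_k$ for $j\in\tK_k$, and $r_j\le\eps\rho_k$ for $j\notin\tK_k$.

For non-negative random variables on a common probability space, put
\[
\dist(\xi,\xi'):=\sup_{s\ge0}\E{|e^{-s\xi}-e^{-s\xi'}|}.
\]
This satisfies the triangle inequality. By telescoping, for $\vk\eta\ge\vk0$,
\begin{equation}\label{tele}
\bigl|\E{e^{-\sprod{\vk\eta,\vk\xi}}}-\E{e^{-\sprod{\vk\eta,\vk\xi'}}}\bigr|\le\sum\nolimits_j\dist(\xi_j,\xi_j').
\end{equation}

We need five lemmas. The first four hold for any network satisfying \textbf{P} and \textbf{N}.

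\begin{lem}\label{lem:upper}
Let $\bar\chi_j(s):=\sum_a(GB)_{ja}\,\chi_a(s(GB)_{ja})$. Then $\E{e^{-s(G\vk Q)_j}}\le r_j/(r_j+\bar\chi_j(s))$ for all $j\in\sprod n$ and $s\ge0$.
\end{lem}

\begin{lem}\label{lem:remove}
Let $\vk N$ be a non-decreasing $\R^n$-valued process with $\nu:=\sum_j\E{N_j(0,1]}<\infty$. Let $\vk Q'(\cdot)$ solve the Skorokhod problem for the net input $\vk X-\vk N$, with $\vk Q'(0)\le\vk Q(0)$. Assume that $(\vk Q(\cdot),\vk Q'(\cdot))$ is stationary, and that all processes are adapted to a filtration in which $\vk L$ is a L\'evy process. Then, with $C$ depending only on $P$,
\[
\dist\bigl((G\vk Q)_j,(G\vk Q')_j\bigr)\le \frac{C\nu}{\min_ir_i},\qquad j\in\sprod n .
\]
\end{lem}

Call a functional $h[\vk\ell]$ \emph{decreasing} if it is the pointwise limit, as $T\to\infty$, of $[0,1]$-valued functionals $h^T$ with two properties: $h^T$ is a $J_1$-continuous function of $(\vk\ell(-T,t])_{t\in[-T,0]}$, and $h^T$ does not increase when a non-decreasing path is added to $\vk\ell$. By (F1) and (F3), $e^{-\sprod{\vk\omega,\vk Q}}$ is decreasing for every network and every $\vk\omega\ge\vk0$. Products of decreasing functionals are decreasing.

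For $\vk\theta\in\R_+^d$ let $\vk L^{\vk\theta}$ be the Esscher transform of $\vk L$. Its coordinates are independent L\'evy processes with Laplace exponents $\varphi_a(\theta_a+\cdot)-\varphi_a(\theta_a)$.

\begin{lem}\label{lem:corr}
Let $h$ and $h'$ be decreasing.
\begin{itemize}
\item[(i)] $\E{hh'}\ge\E h\,\E{h'}$.
\item[(ii)] If $\vk\eta\in\R^n_+$, $f=e^{-\sprod{\vk\eta,G\vk Q}}$ and $\vk\theta=(GB)^\top\vk\eta$, then $\E{fh}\le\E f\,\E{h[\vk L^{\vk\theta}]}$.
\item[(iii)] One can realize $\vk L=\vk L^{\vk\theta}+\vk N^{\vk\theta}$, where $\vk N^{\vk\theta}$ is a non-decreasing L\'evy process independent of $\vk L^{\vk\theta}$, and $\E{N^{\vk\theta}_a(0,1]}\le2\chi_a(\theta_a)$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:coupling}
Let $c>0$ and $D_a:=\sup_{t\le0}(-L_a(t,0]-c|t|/2)$. One can couple $\vk L$ with a copy $\vk L^\star$ of $\vk L$ and a copy $\vk M^\circ$ of $\vk M^c$ so that $\vk M^\circ$ is independent of $\vk L$ and, almost surely,
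\[
L_a^\star(t',0]+c|t'|\le L_a(t,0]+c|t|+M_a^\circ+4D_a\qquad\text{for all }t\le t'\le0\text{ and }a\in\sprod d .
\]
\end{lem}

Let $\vk Q^{(k)}$ be the stationary workload of the \emph{truncated network} $(P_{\tK_k\tK_k},B_{\tK_k},\vk r_{\tK_k})$. All networks are driven by the same sources. For $j\in\tI_k$ define
\[
U_j:=(\hat G_k\vk Q_{\tI_k})_j,\quad \bar U_j:=(G^{(k)}\vk Q_{\tK_k})_j,\quad V_j:=(G^{(k)}\vk Q^{(k)})_j,\quad \hat U_j:=(\hat G_k\hat{\vk Q}_k)_j .
\]
The versions $V_j^T[\vk\ell]$ and $\hat U_j^T[\vk\ell]$ are defined in the same way from the networks started empty at time $-T$.

\begin{lem}\label{lem:bypass}
Let $k\ge2$ and let $\eps_0$ be small enough. There is $c=\rho_{k-1}/C$ with the following property. For $j\in\tI_k$, $T>0$ and every path $\vk\ell$ we have $\hat U_j^T[\vk\ell]\le V_j^T[\vk\ell]$, with equality if $t\mapsto\vk\ell(t)+ct\vk1$ is non-decreasing on $[-T,0]$.
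\end{lem}

By the description of $\Omega$ in Subsection~\ref{sec:notation}, we have to show that
\begin{equation}\label{goal}
\Bigl|\E{e^{-\sprod{\vk\eta,\vk U}}}-\prod_{k=1}^m\E{e^{-\sprod{\vk\eta_{\tI_k},\hat{\vk U}_{\tI_k}}}}\Bigr|\le C\eps,\qquad\vk\eta\in\R_+^n .
\end{equation}
We first show that $U_j$, $\bar U_j$, $V_j$ and $\hat U_j$ are within distance $C\eps$ of each other. We then show that the blocks of $\vk V$ are almost independent.

For $j\in\tI_k$ put
\[
v_{ja}:=(G^{(k)}B_{\tK_k})_{ja}=(\hat G_k\hat B_k)_{ja},\qquad\Lambda_j(s):=\sum\nolimits_a\chi_a(sv_{ja}).
\]
The two expressions for $v_{ja}$ agree by \eqref{schur}. The positive $v_{ja}$ are at least $1/C$. So Lemma~\ref{lem:upper}, applied to the truncated and the reduced network, gives for $k\ge2$, $j\in\tI_k$ and $s\ge0$
\begin{equation}\label{key}
\frac{\Lambda_j(s)}{\rho_{k-1}}\,\max\Bigl(\E{e^{-sV_j}},\E{e^{-s\hat U_j}}\Bigr)\le \frac{Cr_j}{\rho_{k-1}}\le C\eps .
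\end{equation}
This is the estimate that removes the Laplace exponents from the error terms below.

\medskip
\noindent{\it --- Deleting the slower nodes.}
We claim that
\begin{equation}\label{step1}
\dist(\bar U_j,V_j)\le C\eps,\qquad j\in\tI_k .
\end{equation}
For $k=m$ the two variables coincide. Otherwise write $\tK=\tK_k$, $\tS=\sprod n\setminus\tK$ and $E:=(P_{\tS\tK})^\top\ge0$. Put $\vk r^+:=\vk r_{\tK}-G^{(k)}E\vk r_{\tS}$. For small $\eps_0$, all entries of $\vk r^+$ are at least $\rho_k/2$. Let $\vk Q^{(k,+)}$ be the stationary workload of $(P_{\tK\tK},B_{\tK},\vk r^+)$, whose net input is
\[
\vk X^+(t)=B_{\tK}\vk L(t)-R^{(k)}\vk r_{\tK}t+E\vk r_{\tS}t .
\]
The process $\vk Q_{\tK}(\cdot)$ solves the Skorokhod problem on $\tK$ for $\vk X^+(t)-E\vk Y_{\tS}(t)$, and $\vk Q^{(k)}(\cdot)$ solves it for $\vk X^+(t)-E\vk r_{\tS}t$. The analogous statements hold for the networks started empty at $-T$. Applying (F3) and letting $T\to\infty$, we get
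\begin{equation}\label{dom}
\vk Q_{\tK_k}\le\vk Q^{(k,+)},\qquad \vk Q^{(k)}\le\vk Q^{(k,+)}.
\end{equation}
In both cases the removed input has mean rate $E\vk r_{\tS}\le C\eps\rho_k\vk1$. By Lemma~\ref{lem:remove}, both $\bar U_j$ and $V_j$ are within distance $C\eps$ of $(G^{(k)}\vk Q^{(k,+)})_j$. This proves \eqref{step1}.

\medskip
\noindent{\it --- Neglecting the content of the faster nodes.}
We claim that
\begin{equation}\label{step2}
\dist(U_j,\bar U_j)\le C\eps,\qquad j\in\tI_k .
\end{equation}
For $k=1$ the variables coincide, so let $k\ge2$ and $\tF=\tK_{k-1}$. By \eqref{schur}, $\bar U_j=U_j+H_j$ with $H_j:=\sum_{i\in\tF}G^{(k)}_{ji}Q_i\ge0$. By \eqref{dom} and Lemma~\ref{basic}(ii),
\[
\vk Q_{\tF}\le G^{(k-1)}B_{\tF}\vk M^\gamma\qquad\text{for some }\gamma=\rho_{k-1}/C .
\]
In the resulting bound on $H_j$, the coefficient of $M_a^\gamma$ is positive only if a path in $\tK_k$ leads from a node $l$ with $b_{la}>0$ to $j$. In that case $v_{ja}>0$. Hence $H_j\le C\sum_av_{ja}M_a^\gamma$, and \eqref{PK} and \eqref{concave} give a constant $C_1$ with
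\[
1-\E{e^{-sH_j}}\le C_1\Lambda_j(s)/\rho_{k-1}=:\pi(s).
\]
By Lemma~\ref{lem:corr}(i), $\E{e^{-s\bar U_j}}\ge(1-\pi(s))\,\E{e^{-sU_j}}$. If $\pi(s)\le1/2$, it follows that
\begin{equation}\label{small}
\E{e^{-sU_j}-e^{-s\bar U_j}}\le\pi(s)\,\E{e^{-sU_j}}\le2\pi(s)\,\E{e^{-s\bar U_j}}\le C\eps ,
\end{equation}
where the last step uses \eqref{step1} and \eqref{key}. If $\pi(s)>1/2$, choose $s_0<s$ with $\pi(s_0)=1/2$. Then \eqref{small} at $s_0$ gives $\E{e^{-sU_j}}\le\E{e^{-s_0U_j}}\le C\eps$. This proves \eqref{step2}.

\medskip
\noindent{\it --- Bypassing the faster nodes.}
We claim that
\begin{equation}\label{step3}
\dist(V_j,\hat U_j)\le C\eps,\qquad j\in\tI_k .
\end{equation}
Again only $k\ge2$ needs a proof. Take $c$ from Lemma~\ref{lem:bypass}, use the coupling of Lemma~\ref{lem:coupling}, and put $\vk\Delta:=\vk M^\circ+4\vk D$. Define a path $\vk\ell$ on $(-\infty,0]$ by
\[
\ell_a(t,0]+c|t|:=\sup_{t\le t'\le0}\bigl(L_a^\star(t',0]+c|t'|\bigr).
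\]
Then $\vk\ell(t)+ct\vk1$ is non-decreasing, and $\vk L^\star(t,0]\le\vk\ell(t,0]\le\vk L(t,0]+\vk\Delta$ for $t\le0$. By Lemmas~\ref{basic}(i) and~\ref{lem:bypass},
\[
V_j^T[\vk L^\star]\le V_j^T[\vk\ell]=\hat U_j^T[\vk\ell]\le\hat U_j^T[\vk L]+\sum\nolimits_av_{ja}\Delta_a .
\]
Letting $T\to\infty$, we see that $V_j$ is stochastically smaller than $\hat U_j+\sum_av_{ja}\Delta_a$. Lemma~\ref{lem:bypass} also gives $\hat U_j\le V_j$.

Fix $s$, and put $\theta_a:=sv_{ja}$ and $h_a:=\min(1,\theta_aD_a)$. Restricting the supremum in $D_a$ to $[-T,0]$ shows that $h_a$ is a decreasing functional. We obtain
\begin{align}
\E{|e^{-s\hat U_j}-e^{-sV_j}|}&\le\E{e^{-s\hat U_j}(1-e^{-\sprod{\vk\theta,\vk\Delta}})}
\le\sum_a\E{e^{-s\hat U_j}(1-e^{-\theta_aM_a^\circ}+4h_a)}\notag\\
&\le\E{e^{-s\hat U_j}}\sum_a\Bigl(\frac{\chi_a(\theta_a)}c+4\,\E{h_a[\vk L^{\vk\theta}]}\Bigr).\label{bypass}
\end{align}
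The last step uses the independence of $\vk M^\circ$ and $\vk L$, the bound \eqref{PK}, and Lemma~\ref{lem:corr}(ii) for the reduced network. We next show that
\begin{equation}\label{drawdown}
\E{h_a[\vk L^{\vk\theta}]}\le 8\chi_a(\theta_a)/c .
\end{equation}
If $\chi_a(\theta_a)=0$, then $\theta_a=0$ or $L_a\equiv0$, and the left side vanishes. Otherwise let $\zeta:=c/(8\chi_a(\theta_a))$. Since $h_a\le1$, we may assume $\zeta\ge1$. For $z:=\zeta\theta_a$, \eqref{concave} gives
\[
\varphi_a(\theta_a+z)-\varphi_a(\theta_a)\le\varphi_a(2z)=2z\chi_a(2\zeta\theta_a)\le4z\zeta\chi_a(\theta_a)=cz/2 .
\]
So $\exp(-zL_a^{\vk\theta}(-t,0]-zct/2)$, $t\ge0$, is a supermartingale, and $\mathbb P\{D_a[\vk L^{\vk\theta}]>x\}\le e^{-zx}$. The left side of \eqref{drawdown} is therefore at most $\theta_a/z=1/\zeta$, as claimed.

By \eqref{drawdown}, the bound \eqref{bypass} is at most $33\,\Lambda_j(s)\,\E{e^{-s\hat U_j}}/c$. Now \eqref{key} gives \eqref{step3}.

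\medskip
\noindent{\it --- Decoupling the blocks.}
Fix $\vk\eta\in\R_+^n$ and put $f_k:=e^{-\sprod{\vk\eta_{\tI_k},\vk V_{\tI_k}}}$. For $k\ge2$ let $h:=f_1\cdots f_{k-1}$ and $\theta_a:=\sum_{j\in\tI_k}\eta_jv_{ja}$. Parts (i) and (ii) of Lemma~\ref{lem:corr}, applied to the $k$-th truncated network, give
\[
0\le\E{f_kh}-\E{f_k}\E h\le\E{f_k}\,\bigl(\E{h[\vk L^{\vk\theta}]}-\E h\bigr).
\]
Use the coupling in Lemma~\ref{lem:corr}(iii). For $l<k$, replacing $\vk L$ by $\vk L^{\vk\theta}$ removes the non-decreasing input $B_{\tK_l}\vk N^{\vk\theta}$ from the $l$-th truncated network. By (F3) and (F1), the workloads of this network, driven by $\vk L^{\vk\theta}$ and started empty at $-T$, increase to a stationary solution that is at most $\vk Q^{(l)}(\cdot)$. So Lemma~\ref{lem:remove} applies. Together with \eqref{tele} and \eqref{concave} it gives
\[
\E{h[\vk L^{\vk\theta}]}-\E h\le\frac C{\rho_{k-1}}\sum_a\chi_a(\theta_a)\le\frac C{\rho_{k-1}}\sum_{j\in\tI_k}\Lambda_j(\eta_j).
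\]
For every $j\in\tI_k$ we have $\E{f_k}\le\E{e^{-\eta_jV_j}}$. Hence \eqref{key} yields $0\le\E{f_kh}-\E{f_k}\E h\le C\eps$. By induction on $k$,
\begin{equation}\label{step4}
0\le\E{e^{-\sprod{\vk\eta,\vk V}}}-\prod_{k=1}^m\E{f_k}\le C\eps .
\end{equation}

\medskip
\noindent{\it --- Combining the estimates.}
By \eqref{tele}, \eqref{step1} and \eqref{step2}, we may replace $\vk V$ by $\vk U$ in the first term of \eqref{step4} at a cost of $C\eps$. By \eqref{tele} and \eqref{step3}, we may replace $\vk V_{\tI_k}$ by $\hat{\vk U}_{\tI_k}$ in each factor $\E{f_k}$ at a cost of $C\eps$. This gives \eqref{goal}, and hence Theorem~\ref{main}.\qed

\section{Proof of Theorem \ref{limit}}\label{sec:prooflimit}

Theorem~\ref{main} reduces the problem to one block at a time. For a single block we use the following lemma. Its proof is a monotonicity argument in the spirit of \cite{HM}.

\begin{lem}\label{lem:cont}
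Let the networks $(P,B,\vk r^u)$ with sources $\vk L^u$, and $(P,B,\vk r)$ with sources $\vk L$, satisfy $\mathbf P$ and $\mathbf N$. If $\vk r^u\to\vk r$ and $\chi^u_a\to\chi_a$ pointwise for every $a$, then the stationary workloads converge in distribution.
\end{lem}

Let $\hat{\vk Q}_{u,k}$ be the stationary workload of the $k$-th reduced network with rates $\vk r_{\tI_k}(u)$. Rescaling space and time shows that $s_k\hat{\vk Q}_{u,k}$ is the stationary workload of $(\hat P_k,\hat B_k,\vk r_{\tI_k}(u)/\lambda_k)$ with sources $s_kL_a(t/(s_k\lambda_k))$, $a\in\tA_k$. For these sources the function $\chi$ is $z\mapsto\chi_a(zs_k)/\lambda_k$. By \textbf{R}, \textbf{S} and Lemma~\ref{lem:cont}, $s_k\hat{\vk Q}_{u,k}$ converges in distribution to $\vk Q_k^\infty$.

Fix $\vk\eta\in\R_+^n$ and apply Theorem~\ref{main} with $\vk\omega_{\tI_k}=s_k(u)\hat G_k^\top\vk\eta_{\tI_k}$. Since $\eps\to0$ by \textbf{R}, the LST of $(s_k\hat G_k\vk Q_{u,\tI_k})_{k\in\sprod m}$ converges on all of $\R_+^n$ to that of $(\hat G_k\vk Q_k^\infty)_{k\in\sprod m}$. So these non-negative vectors converge in distribution. Multiplying the $k$-th block by $\hat R_k$ completes the proof.\qed

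\appendix
\section{}\label{app}

\subsection{Proof of Lemma \ref{basic}}\label{A1}
(i) Put $\vk w:=\vk\ell'(-T,0]+\vk\Delta-\vk\ell(-T,0]\ge\vk0$. The hypothesis gives $\vk\ell(-T,t]+\vk w\ge\vk\ell'(-T,t]$ on $[-T,0]$. By (F2), $\vk Y^T[\vk\ell]\le\vk Y^T[\vk\ell']+GB\vk w$ there. Now insert this into $G\vk Q^T[\vk\ell]=GB\vk\ell(-T,0]-\vk rT+\vk Y^T[\vk\ell](0)$.

(ii) By (F3), $\vk Q^T(t)$ is non-decreasing in $T$. If $\gamma GB\vk1\le\vk r$, the network driven by $\vk\ell'(t)=\gamma t\vk1$ stays empty, with regulator $(\vk r-\gamma GB\vk1)(t+T)$. Part (i) with $\vk\Delta=\vk M^\gamma$ then gives $\vk Q^T\le G\vk Q^T\le GB\vk M^\gamma<\infty$. By shift invariance the limit is finite at all integer times. By (F1) it is finite at all times and solves the Skorokhod problem. It is stationary by construction.

By (F2), $\vk Y(0,1]\le G\sup_{t\in[0,1]}|\vk X(0,t]|$ componentwise, and this is integrable. We use the following fact, which is seen by truncating at a high level and applying dominated convergence:
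\begin{equation}\label{meanzero}
\text{if $\xi,\xi'\ge0$ have the same law and $\xi-\xi'$ is integrable, then $\E{\xi-\xi'}=0$.}
\end{equation}
Applied to $G\vk Q(0,1]=GB\vk L(0,1]-\vk r+\vk Y(0,1]$, it gives $\E{\vk Y(0,1]}=\vk r$.

(iii) Let $(\vk q,\vk y)$ start from $\vk0$ and $(\vk q',\vk y')$ from $\vk z$. By (F3), $G(\vk q'-\vk q)=G\vk z-(\vk y-\vk y')$ is non-negative and non-increasing. So $\vk q'-\vk q\ge\vk0$ has a limit. If its $j$-th entry were positive, then $y_j'$ would be eventually constant. The law of large numbers would then give $(G\vk q')_j\to-\infty$, which is impossible.\qed

\subsection{Proofs of Lemmas \ref{lem:upper} and \ref{lem:remove}}
We start with a form of the Kella--Whitt identity \cite{KW92}. The L\'evy process $\xi:=(G\vk X)_j$ has no negative jumps, and its Laplace exponent is $s(r_j+\bar\chi_j(s))$. Let $Z\ge0$ be a stationary adapted process with
\[
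Z(0,t]=\xi(0,t]+Y_j(0,t]+F(0,t],
\]
where $F$ has expected total variation $\nu_F<\infty$ on $[0,1]$. Recall that $Y_j$ is continuous. For $s>0$, It\^o's formula gives
\[
e^{-sZ(1)}-e^{-sZ(0)}=s(r_j+\bar\chi_j(s))\int_0^1e^{-sZ(t)}\td t-s\int_0^1e^{-sZ(t)}\td Y_j(t)+\mathcal M+\mathcal E .
\]
Here $\mathcal M$ is the integral of the bounded process $e^{-sZ(t-)}$ against a square-integrable L\'evy martingale, so it has mean zero. With $F^{\rm c}$ the continuous part of $F$,
\[
\mathcal E=-s\int_0^1e^{-sZ(t)}\td F^{\rm c}(t)+\sum_{0<t\le1}\Bigl(e^{-sZ(t)}-e^{-s(Z(t-)+\xi(t)-\xi(t-))}\Bigr).
\]
Both exponents in the sum are non-positive, and they differ by $s$ times the jump of $F$. Hence $\E{|\mathcal E|}\le s\nu_F$. Taking expectations gives
\begin{equation}\label{KW}
\Bigl|(r_j+\bar\chi_j(s))\,\E{e^{-sZ(0)}}-\mathbb E\Bigl\{\int_0^1e^{-sZ(t)}\td Y_j(t)\Bigr\}\Bigr|\le\nu_F .
\end{equation}
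Lemma~\ref{lem:upper} follows by taking $Z=(G\vk Q)_j$ and $F=0$, since $\E{Y_j(0,1]}=r_j$.

We turn to Lemma~\ref{lem:remove}. Let $\vk Y'$ be the regulator of $\vk Q'$, and put $\vk\Gamma:=\vk Q-\vk Q'$. By (F3), $\vk\Gamma\ge\vk0$ and $\vk Y'-\vk Y$ is non-decreasing. Moreover,
\[
G\vk\Gamma(0,t]=G\vk N(0,t]-(\vk Y'-\vk Y)(0,t].
\]
By (F2), $\vk Y'(0,1]$ is integrable. So \eqref{meanzero} gives $\E{(\vk Y'-\vk Y)(0,1]}=G\,\E{\vk N(0,1]}$. It follows that $\vk\Gamma$ has expected total variation at most $C\nu$ on $[0,1]$.

We now change one coordinate at a time. Let $\vk Q^{[l]}:=(Q_1',\ldots,Q_l',Q_{l+1},\ldots,Q_n)^\top$ for $0\le l\le n$. Fix $j$, $s$ and $l\ge1$, and put
\[
z:=sG_{jl}/G_{ll},\qquad Z:=(G\vk Q^{[l-1]})_l,\qquad Z':=(G\vk Q^{[l]})_l=Z-G_{ll}\Gamma_l .
\]
The entry $G_{ji}$ is the total weight of the paths from $i$ to $j$. Splitting at the first visit to $l$ shows that the paths through $l$ have weight $G_{jl}G_{li}/G_{ll}$. Hence $sG_{ji}\ge zG_{li}$ for all $i$, and
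\begin{equation}\label{hybrid}
0\le e^{-s(G\vk Q^{[l]})_j}-e^{-s(G\vk Q^{[l-1]})_j}=e^{-s(G\vk Q^{[l]})_j}\bigl(1-e^{-zG_{ll}\Gamma_l}\bigr)\le e^{-zZ'}-e^{-zZ}.
\end{equation}
If $z=0$ this vanishes, so let $z>0$. The processes $Z$ and $Z'$ are non-negative and stationary, and each differs from $(G\vk Q)_l$ by a linear function of $\vk\Gamma$. So \eqref{KW} applies to both, at node $l$ and with $\nu_F\le C\nu$. The measure $\td Y_l$ is carried by $\{Q_l=0\}$, where $\Gamma_l=0$ and hence $Z=Z'$. The two integrals against $\td Y_l$ therefore coincide, and
\[
r_l\,\E{e^{-zZ'}-e^{-zZ}}\le C\nu .
\]
Summing \eqref{hybrid} over $l$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:corr}}
(i) This is the FKG inequality for L\'evy processes (see also \cite{Legrand}). On a grid of $[-T,0]$, replace $\vk L$ by the step path that agrees with it at the grid points. Then $h^T$ and $h'^T$ become non-increasing functions of finitely many independent real increments. They are thus non-negatively correlated \cite[Thm.~2.1]{EPW}. As the mesh tends to zero, the step paths converge to $\vk L$ in $J_1$. Hence $\E{h^Th'^T}\ge\E{h^T}\E{h'^T}$, and we let $T\to\infty$. The argument applies to any L\'evy process with independent coordinates, and in particular to $\vk L^{\vk\theta}$.

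(ii) We have
\[
f^T:=e^{-\sprod{\vk\eta,G\vk Q^T}}=e^{T\sprod{\vk\eta,\vk r}}\,e^{-\sprod{\vk\theta,\vk L(-T,0]}}\,g^T,\qquad g^T:=e^{-\sprod{\vk\eta,\vk Y^T(0)}} .
\]
Up to a constant, the middle factor is the density of the law of $\vk L^{\vk\theta}$ with respect to that of $\vk L$ on $[-T,0]$. So for some constant $\kappa>0$,
\[
\E{f^Th^T}=\kappa\,\E{g^T[\vk L^{\vk\theta}]\,h^T[\vk L^{\vk\theta}]},\qquad \E{f^T}=\kappa\,\E{g^T[\vk L^{\vk\theta}]}.
\]
By (F3), adding input lowers the regulator and thus raises $g^T$. The argument in (i) therefore applies to $1-g^T$ and $h^T$ under $\vk L^{\vk\theta}$. It gives $\E{f^Th^T}\le\E{f^T}\E{h^T[\vk L^{\vk\theta}]}$, and we let $T\to\infty$.

(iii) By the L\'evy--Khintchine formula,
\[
\varphi_a(z)-\bigl(\varphi_a(\theta_a+z)-\varphi_a(\theta_a)\bigr)=-\sigma_a^2\theta_az-\int_0^\infty(1-e^{-zy})(1-e^{-\theta_ay})\,\Pi_a(\td y).
\]
This is the logarithm of the LST at time $1$ of a subordinator with mean rate $\varphi_a'(\theta_a)$. Now use \eqref{concave}.\qed

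\subsection{Proof of Lemma \ref{lem:coupling}}
The sources can be treated independently, so we drop the index $a$. Let $L^\circ$ be an independent copy of $L$, and put $M^\circ:=\sup_{t\le0}(L^\circ(t,0]-c|t|)$. For $\delta>0$ consider the random walks
\[
S_i:=L(-i\delta,0]+ci\delta,\qquad S_i^\circ:=L^\circ(-i\delta,0]+ci\delta,\qquad i\ge0,
\]
which tend to $+\infty$. We split $S$ at its minimum and apply the inverse of Tanaka's construction \cite{Tanaka} to the remaining path (cf.\ \cite{Bertoin}). For completeness we include the argument.

Let $\tau_0<\tau_1<\cdots$ be the indices $i\ge0$ such that $S_l>S_i$ for all $l>i$. Then $\tau_0$ is the last time at which $S$ attains its minimum, and $\tau_p$ is the last time at which it attains its minimum after $\tau_{p-1}$. So for $i_0<\cdots<i_q$, the event $\{\tau_0=i_0,\ldots,\tau_q=i_q\}$ is the intersection of
\[
\{S_l\ge S_{i_0}\text{ for }l\le i_0\},\qquad \{S_l>S_{i_q}\text{ for }l>i_q\},
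\]
and the events
\begin{equation}\label{segment}
\{S_l\ge S_{i_p}>S_{i_{p-1}}\text{ for }i_{p-1}<l\le i_p\},\qquad p\in\sprod q .
\end{equation}
These events involve disjoint sets of steps, and the probability of the second one does not depend on $i_q$. Read the steps between $i_{p-1}$ and $i_p$ in reverse order. Then \eqref{segment} says that their partial sums become positive for the first time at the last step. The probabilities of this event sum to one over the possible lengths, because $S\to\infty$.

Consequently, the reversed segments between consecutive $\tau_p$ are independent of each other and of $\tau_0$. Each is distributed as $S$ up to its first entry into $(0,\infty)$. Concatenating them gives a copy $S'$ of $S$ that is independent of $\tau_0$. If $\tau_p\le i<\tau_{p+1}$, then
\[
S'_{i-\tau_0}\le S_{\tau_p}-S_{\tau_0}\le S_l-S_{\tau_0}\qquad\text{for all }l\ge i .
\]
Put $S_i^\star:=S^\circ_{\min(i,\tau_0)}+S'_{\max(i-\tau_0,0)}$. Since $S^\circ$, $S'$ and $\tau_0$ are independent, $S^\star$ is a copy of $S$. Use the last display if $i\ge\tau_0$, and $S_l\ge S_{\tau_0}$ if $i<\tau_0$. In both cases, for $l\ge i$,
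\[
S_i^\star\le S_l-S_{\tau_0}+\max_{i'\le\tau_0}S_{i'}^\circ\le S_l-S_{\tau_0}+M^\circ+2c\tau_0\delta\le S_l+M^\circ+4D .
\]
The last step holds because $-S_{\tau_0}\ge0$ and $-S_{\tau_0}+c\tau_0\delta/2\le D$. With $L^\star_\delta(-i\delta,0]:=S_i^\star-ci\delta$, this is the claimed inequality on the grid.

Now let $\delta\downarrow0$ along powers of $1/2$. Consider the countable family consisting of $M^\circ$, $D$, $L(t,0]$ and $L_\delta^\star(t,0]$ for dyadic $t\le0$; the last variable is defined once $\delta$ is small enough. The joint law of $(M^\circ,D,L)$ does not depend on $\delta$, and each finite-dimensional law of $L_\delta^\star$ is that of $L$. So the family has a subsequential weak limit in the product topology. The limit has these marginal laws, and it satisfies the claimed inequalities at dyadic times because they define a closed set. Right-continuity extends them to all $t\le t'\le0$.\qed

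\subsection{Proof of Lemma \ref{lem:bypass}}
Write $\tI=\tI_k$, $\tF=\tK_{k-1}$ and $\tK=\tK_k$. Let $(\vk q,\vk y)$ be the solution for the $k$-th truncated network, driven by $\vk\ell$ and started empty at $-T$. Put $\vk z:=A_k\vk q_{\tF}+\vk q_{\tI}\ge\vk0$. By \eqref{schur}, $\vk V_{\tI}^T[\vk\ell]=\hat G_k\vk z(0)$ and
\[
\vk z(t)=\hat B_k\vk\ell(-T,t]-\hat R_k\vk r_{\tI}(t+T)+\hat R_k\vk y_{\tI}(t).
\]
By (F2), $\vk y_{\tI}$ dominates the regulator of the reduced network. Multiplying by $\hat G_k$ gives $\hat U_j^T[\vk\ell]\le V_j^T[\vk\ell]$. Equality holds if $(\vk z,\vk y_{\tI})$ solves the reduced Skorokhod problem. For this it suffices that
\begin{equation}\label{compl}
\int q_i\,\td y_j=0\qquad\text{whenever }i\in\tF,\ j\in\tI\text{ and }(A_k)_{ji}>0 .
\end{equation}

Let $p$ be the minimum of $1$ and the positive entries of $P$, and put $\vk\mu:=\vk r_{\tK}+cG^{(k)}B_{\tK}\vk1$. Take $\eps_0\le p^n/2$, and choose $c=\rho_{k-1}/C$ so small that
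\begin{equation}\label{mu}
\mu_j\le p^n\rho_{k-1}\qquad\text{for }j\in\tI .
\end{equation}
Assume that $\vk w(t):=\vk\ell(-T,t]+c(t+T)\vk1$ is non-decreasing. The net input is $B_{\tK}\vk w(t)-R^{(k)}\vk\mu(t+T)$. Without its first term the regulator would be $\vk\mu(t+T)$. So by (F3) the cumulative output $\vk o(t):=\vk\mu(t+T)-\vk y(t)$ is non-decreasing. Hence $\vk o$ and $\vk y$ are Lipschitz, and
\[
\vk q=B_{\tK}\vk w+P_{\tK\tK}^\top\vk o-\vk o
\]
is differentiable almost everywhere.

Almost everywhere on $\{q_l>0\}$ we have $\dot y_l=0$, that is, $\dot o_l=\mu_l$. Almost everywhere on $\{q_l=0\}$ we have $\dot q_l=0$, and thus $\dot o_l\ge p_{l'l}\,\dot o_{l'}$ for every $l'\in\tK$. In both cases
\begin{equation}\label{flow}
\dot o_l\ge\min(\mu_l,\,p_{l'l}\,\dot o_{l'}).
\end{equation}
If $(A_k)_{ji}>0$, there is a path from $i$ to $j$ with at most $n$ edges whose nodes, apart from $j$, lie in $\tF$. These nodes have $\mu_l\ge\rho_{k-1}$. Almost everywhere on $\{q_i>0\}$ we have $\dot o_i=\mu_i\ge\rho_{k-1}$. Applying \eqref{flow} along the path and then \eqref{mu}, we get $\dot o_j\ge\min(\mu_j,p^n\rho_{k-1})=\mu_j$. So $\dot y_j=0$ almost everywhere on $\{q_i>0\}$, which is \eqref{compl}.\qed

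\subsection{Proof of Lemma \ref{lem:cont}}
Tilt the laws of $L_a^u(0,1]$ by $e^{-x}$. The moment generating functions of the tilted laws converge near the origin, so these laws converge weakly. The original laws then converge vaguely to the law of $L_a(0,1]$, and hence weakly. For L\'evy processes this implies convergence in distribution in $J_1$ \cite[Cor.~VII.3.6]{JS}.

Let $\vk Q^u$ denote the stationary workloads. Fix $\gamma>0$ with $\gamma GB\vk1\le\vk r^u$ for all large $u$. By Lemma~\ref{basic}(ii) and \eqref{PK},
\[
\beta(x):=\limsup_{u\to\infty}\mathbb P\{\vk Q^u\not\le x\vk1\}\to0\qquad\text{as }x\to\infty .
\]
Let $\vk q_x^u(\cdot)$ and $\vk q_x(\cdot)$ be the workloads of the $u$-th and the limiting network, started from $x\vk1$ at time $0$. By (F3), $\vk q_0^u(T)\le\vk Q^u(T)$ always, and $\vk Q^u(T)\le\vk q_x^u(T)$ on $\{\vk Q^u(0)\le x\vk1\}$. By (F1), $\vk q^u_x(T)$ converges in distribution to $\vk q_x(T)$. So for $\vk\omega\ge\vk0$, every limit point of $\E{e^{-\sprod{\vk\omega,\vk Q^u}}}$ lies between
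\[
\E{e^{-\sprod{\vk\omega,\vk q_x(T)}}}-\beta(x)\qquad\text{and}\qquad\E{e^{-\sprod{\vk\omega,\vk q_0(T)}}}.
\]
By Lemma~\ref{basic}(ii) and (iii), both expectations tend to $\E{e^{-\sprod{\vk\omega,\vk Q}}}$ as $T\to\infty$. Letting $x\to\infty$ proves the lemma.\qed

\end{document}
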